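# Local Round Trips for Volume-Uniform Correction of Learned Boltzmann Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned lattice sampler with a fixed error per site accumulates work in proportion to the volume. Importance weighting and whole-path Metropolis correction then become exponentially inefficient. We show that this loss is avoidable. A local round trip pulls the current configuration back to its noise record, redraws that noise on small random connected sets, and accepts each change using the recorded work. It preserves the Boltzmann target for every network. Suppose the work has a small quasi-local response on average under the proposal, apart from rare positive spikes of arbitrary height. We prove that integrated autocorrelation times of extensive observables are then bounded independently of the volume and the spike heights. For networks of fixed range, an effectively independent measurement has cost linear in the volume. We also bound the stationary flow out of every region and give a polynomial-time initialization. The assumptions allow unbounded weights and hard walls, so the chain may have no spectral gap. The proof turns two independent path records into a dilute random spin system and controls its disorder with a local entropy inequality.

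## 1 Introduction

Learned proposals can cross barriers that freeze Hamiltonian Monte Carlo (HMC), and a statistical correction removes their bias. Neural Non-Equilibrium HMC (NHMC; Anonymous, 2026) obtains the correction from the work of a stochastic Hamiltonian path. This work is extensive. In the Haar-reference $\mathrm{SU}(2)$ experiments of that paper, the effective sample size (ESS) falls from 27.6% to 0.57% when the lattice side doubles. The same volume dependence is a central obstacle for normalizing flows (Abbott et al., 2023). The NHMC flow bound has an error equal to the square root of the path Kullback–Leibler (KL) divergence, so it also becomes uninformative at large volume.

Several methods avoid a global weight. One can run HMC in the coordinates of an approximate trivializing map (Lüscher, 2010), or rethermalize generated fields with local dynamics (Hasenfratz et al., 2026; Iso & Wang, 2026). Such dynamics must cross whatever barriers remain. Finkenrath (2022) instead applies flow proposals inside subdomains, and Qian (2026) studies full and truncated round trips. Anonymous (2026) also tests block updates and observes that good local acceptance need not give good global statistics. This leaves a basic question: which property of an imperfect learned path makes exact correction efficient at every volume?

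Classical mixing criteria control interactions uniformly over boundary conditions (Dobrushin, 1968; Martinelli & Olivieri, 1994). Training controls averages under the proposal. The difference matters because a continuous map onto separated sectors sends some noise onto the barrier between them. That event may be rare, but its work can be as large as the barrier. Samplers based on the Lovász local lemma handle rare forbidden patterns in constraint satisfaction problems (Moitra, 2019; He et al., 2022; Wang & Yin, 2024). A learned path combines such patterns with continuous variables and unbounded, long-range interactions of both signs.

We give a criterion that covers this combination and involves only expectations under the proposal. Under it, a simple exact kernel has volume-independent autocorrelation times. The constants depend only on the lattice dimension. To our knowledge, this is the first such guarantee for a learned sampler with extensive path KL and no uniform bound on its local error.

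Redrawing part of a noise history is an established path-sampling move (Crooks & Chandler, 2001). Our analysis uses replica swaps (van den Berg, 1993; Houdayer, 2001), auxiliary bonds (Edwards & Sokal, 1988), and the local-lemma induction (Erdős & Lovász, 1975). The closest variance inequalities come from disagreement percolation (Chazottes et al., 2011) and disordered magnets (Cesi et al., 1997). The new step is to use a second record to convert unbounded errors into frozen disorder, and to bound that disorder using proposal averages alone.

## 2 Path Records and Local Correction

Let $\pi=e^{-E}/Z$ be a Boltzmann law on a periodic lattice of $V$ sites. Group the sites into equal cells indexed by $\Lambda=(\mathbb Z/n\mathbb Z)^d$, with $n\ge3$ and $N=n^d$. The cell size is free. It would ordinarily be of the order of the correlation length.

### 2.1 Noise coordinates

An NHMC path starts from a reference configuration and alternates conditional Gaussian momentum draws with kick–drift maps. Take a reference that is independent across cells, such as a standard Gaussian or Haar measure. Let $z_v$ collect the initial variables and all standardized momentum draws in cell $v$. The vector $z=(z_v)$ is an equivalent description of the path record. Write $X(z)$ for its endpoint and $W(z)$ for its work.

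The forward law is a product measure. The path-ratio identity (Anonymous, 2026, Theorem 1) gives the reverse law:
$$
Q=\bigotimes_{v\in\Lambda}Q_v,\qquad P(dz)=Z^{-1}e^{-W(z)}Q(dz),\qquad X_\#P=\pi .\tag{1}
$$
A reverse path started at $x$ has law $P(\cdot\mid X=x)$.

We use only these facts. The $Q_v$ may be arbitrary laws on standard Borel spaces, and $W$ may take the value $+\infty$. The results therefore apply to diffusion paths and normalizing flows as well.

### 2.2 The local round trip

A *block update* $K$ has three steps.

1. Start a nearest-neighbor random walk at a uniform cell, stopping with probability $1/2$ before each step. Let $B$ be the set of visited cells.
2. Form $y$ from $z$ by redrawing the noise in $B$ from $Q$.
3. Accept $y$ with probability $\alpha(z,y)=1\wedge e^{W(z)-W(y)}$.

A *sweep* $S=e^{N(K-\mathrm{Id})}$ performs a Poisson number of block updates with mean $N$. The *local round trip* $K_{\rm LRT}$ draws a reverse path from the current configuration, applies one sweep, and returns the new endpoint.

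**Theorem 1 (Reversibility).** *For every work function in (1), $K$ and $S$ are reversible for $P$, and $K_{\rm LRT}$ is reversible for $\pi$.*

*Proof.* The set $B$ is independent of the state, and given $B$ the update is Metropolis–Hastings. If $\iota h=h\circ X$ denotes the isometry from $L^2(\pi)$ into $L^2(P)$, then $K_{\rm LRT}=\iota^*S\iota$. □

Suppose the action and networks have fixed range and the path has fixed depth. Computing $W(y)-W(z)$ then requires rerunning the path only within a fixed distance of $B$. Since $\mathbb E|B|\le2$, a local round trip has expected cost $O(V)$.

### 2.3 A local condition on the work

Define
$$
\|f\|_{\exp}=\inf\{a>0:\mathbb E_Qe^{|f|/a}\le2\},\qquad \square(v,\ell)=\{u:|u-v|_\infty<\ell\}.
$$
For $G\in L^1(Q)$, its response to cell $v$ is $\partial_vG=G-\mathbb E_Q[G\mid z_{\Lambda\setminus v}]$. Set
$$
[G]=\max_v\sup_{\ell=0,1,\dots}(1+\ell)^{3d+1}\big\|\partial_vG-\mathbb E_Q[\partial_vG\mid z_{\square(v,\ell)}]\big\|_{\exp}.\tag{2}
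$$
The term $\ell=0$ measures the size of the response. The other terms measure its dependence on distant noise. Let $\mathcal N_v=\square(v,2)$, a cube of $k=3^d$ cells.

**Definition.** The work is *$\varepsilon$-local* if
$$
W=W^0+\sum_vb_v(z_{\mathcal N_v}),\qquad [W^0]\le\varepsilon,\qquad 0\le b_v\le\infty,\qquad Q(b_v>0)\le\varepsilon .\tag{3}
$$

The heights of the spikes $b_v$ are unrestricted. The algorithm does not need to know the decomposition.

For example, suppose $W=\text{const}+\sum_v\omega_v(z_{\mathcal N_v})$, where
$$
\mathbb E_Qe^{(\omega_v)_-/\varepsilon}\le2,\qquad Q(\omega_v>\varepsilon)\le\varepsilon .\tag{4}
$$
Taking $b_v=(\omega_v-\varepsilon)_+$ shows that $W$ is $C(d)\varepsilon$-local. Condition (4) concerns only $3^d$ cells. It asks for a light tail of negative work and for positive work that is usually small.

## 3 Autocorrelation and Inter-Region Flow

### 3.1 Volume-uniform autocorrelation

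For a stationary chain, let $\tau_{\rm int}(O)=\frac12+\sum_{j\ge1}\operatorname{Corr}(O_0,O_j)$.

**Theorem 2 (Correction at linear cost).** *There are constants $\varepsilon_0>0$ and $C$, depending only on $d$, with the following property. Let $W$ be $\varepsilon_0$-local. Let $O=\varphi(G)$, where $[G]<\infty$ and $\varphi$ is 1-Lipschitz. Then the chain $S$ satisfies*
$$
\tau_{\rm int}(O)\operatorname{Var}_P(O)\le CN[G]^2 .\tag{5}
$$
*If $O$ is a function of the endpoint, (5) also holds for $K_{\rm LRT}$.*

For a path of fixed range and depth, a sum of bounded local observables has $[G]$ bounded independently of $V$. Examples are summed Wilson loops and the geometric topological charge. If the variance is at least a constant times $V$, then (5) gives $\tau_{\rm int}=O(1)$. An effectively independent measurement therefore costs $O(V)$.

### 3.2 Flow out of arbitrary regions

For a region $R$ of configuration space, write $F(R)=\int_R\pi(dx)K_{\rm LRT}(x,R^c)$.

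**Theorem 3 (Relaxation and stationary flow).** *For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C$, depending only on $d$ and $\eta$, such that the following holds for $\varepsilon_0$-local work. For every $g$ with values in $[0,1]$ and every $t>0$,*
$$
\operatorname{Var}_P(S^tg)\le CNt^{-1/\eta}.\tag{6}
$$
*For every region $R$ of probability $w$,*
$$
F(R)\ge C^{-1}N^{-\eta}\,[w(1-w)]^{1+\eta}.\tag{7}
$$

The region may be any union of topological sectors. The bound remains informative when the path KL is proportional to $V$, or infinite.

### 3.3 Initialization from the raw proposal

**Theorem 4 (Initialization).** *For every $\eta\in(0,1)$ there are $\varepsilon_0>0$ and $C$, depending only on $d$ and $\eta$, such that the following holds. Suppose $W$ is $\varepsilon_0$-local, $D_{\rm KL}(Q\|P)\le D<\infty$, and $0<\delta\le1/2$. Start from $z\sim Q$ and run sweeps for $sW$ along the geometric schedule in Appendix C.3. A total of at most*
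$$
C\sqrt N\,(N/\delta)^\eta\log^2(2+D)
$$
*sweeps produces a record within total variation distance $\delta$ of $P$.*

This cost is paid once. Appendices A–C prove Theorems 2–4. Given two independent records, we exchange their values on suitable blocks. The exchange variables form a spin system whose interaction clusters are sparse. A variance inequality for these clusters transfers to $P$, and each exchange can be compared with an actual block update.

## 4 Examples

### 4.1 What the condition permits

The following examples all satisfy (3).

*Global correction can fail exponentially.* Let $b_v=\infty$ on a single-cell event of probability $\varepsilon$, and let $W^0=0$. The ESS fraction and the independent-path acceptance rate both equal $(1-\varepsilon)^N$. The forbidden event can be a wall separating two sectors, which continuous dynamics in the noise coordinates cannot cross.

*Single-cell updates can be reducible.* Give two neighboring cells a rare state of probability $\varepsilon/2$, and forbid exactly one of them from being rare. The two cells must then change together.

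*There need not be a spectral gap.* For Gaussian noise and $W=a\sum_vz_v$ with small $a>0$, the rejection probability tends to one as all $z_v\to-\infty$.

### 4.2 Existence of suitable proposals

**Proposition 1.** *Let $n$ be even. Suppose $\pi$ has a positive density and each term of $E$ involves cells at mutual $\ell^\infty$ distance at most one. Assume*
$$
|\log\pi(x_v\mid\zeta)-\log\pi(x_v\mid\zeta')|\le\varepsilon e^{-\ell}\tag{8}
$$
*whenever $\ell\ge2$ and $\zeta,\zeta'$ are configurations on the same set of other cells that agree at distance less than $\ell$ from $v$. Then there is a proposal of range $C(d)$ cells whose work is $C(d)\varepsilon$-local.*

Condition (8) is strong spatial mixing at the scale of a cell. It places no restriction on barriers inside a cell. The proposal is autoregressive and follows the block factorization idea of Olivieri & Picco (1990).

### 4.3 Small mean and variance are insufficient

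**Proposition 2.** *Let $d\ge2$, $1\le r<\infty$, and $\varepsilon>0$. There is a nearest-neighbor work function such that, for all large $N$,*
$$
D_{\rm KL}(Q\|P)\le\varepsilon N,\qquad \operatorname{Var}_QW\le\varepsilon N,\qquad\|\partial_vW\|_{L^r(Q)}\le\varepsilon,
$$
*while a sum of bounded single-cell observables has $\tau_{\rm int}\ge cN$, with $c>0$ independent of $N$.*

Thus the exponential moment in (2) cannot be replaced by a polynomial moment. Appendix D proves both propositions.

## 5 Discussion and Conclusion

Exact correction does not require a learned path to improve as the lattice grows. A fixed local accuracy suffices, and rare positive-work failures may be arbitrarily severe. Negative work needs stronger control because it can signal a phase that the proposal has missed. This suggests monitoring the tails of the local work response in addition to the mean and variance of the total work.

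The threshold $\varepsilon_0$ from the proof is very small, and we have not tested (3) on trained networks. Global normalization layers and closure constraints fall outside the linear-cost statement. Since (5) bounds susceptibilities, a fixed local network cannot satisfy the condition at all volumes when a susceptibility diverges. The constants do not depend on the lattice spacing, but whether (3) can be learned cheaply toward the continuum is a separate question. Reducing the initialization cost to nearly linear also remains open.

## A Work Decomposition and Local Entropy

Fix a moment order $r\ge1$. We will choose a small $\rho$, then a large $\lambda$, then a small $\varepsilon$, each depending only on $d$ and $r$. Constants $C$ have the same dependence. Throughout, $W$ is $\varepsilon$-local. Identities between functions are understood $Q$-almost surely.

### A.1 Decomposition over cubes

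**Lemma 1.** *There are an indexed family $\mathcal A$ of cubes and numbers $\varepsilon_A>0$ such that every $G$ with $[G]\le\varepsilon$ has a decomposition*
$$
G=\mathbb E_QG+\sum_{A\in\mathcal A}g_A(z_A),\qquad\|g_A\|_{\exp}\le\varepsilon_A .
$$
*Each cell lies in at most $m$ members of $\mathcal A$ of size $m$, and*
$$
\max_u\sum_{A\ni u}|A|^2\varepsilon_A\le\beta:=3\cdot64^d\varepsilon .\tag{9}
$$

*Proof.* Put $\ell_{-1}=0$ and $\ell_j=2^j$ for $j\ge0$. Let $A(v,j)=\square(v,\ell_j)$, stopping at the first $j$ for which this cube is $\Lambda$. The sizes increase strictly with $j$, and each cell lies in exactly $|A(v,j)|$ cubes of level $j$.

Order the cells and write $\Pi_U=\mathbb E_Q[\cdot\mid z_U]$. These operators commute and contract $\|\cdot\|_{\exp}$. For $j\ge0$ define
$$
g_{A(v,j)}=\Pi_{\le v}\Pi_{A(v,j)}\big(\partial_vG-\Pi_{A(v,j-1)}\partial_vG\big).
$$
The sum over $j$ is $\Pi_{\le v}G-\Pi_{<v}G$, and these differences sum to $G-\mathbb E_QG$. Take $\varepsilon_{A(v,j)}=\varepsilon(1+\ell_{j-1})^{-3d-1}$. Since $|A(v,j)|\le4^d(1+\ell_{j-1})^d$, the sum in (9) is at most $64^d\varepsilon\sum_j(1+\ell_{j-1})^{-1}\le\beta$. □

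Dropping a constant, we may write $W=\sum_Aw_A+\sum_vb_v$.

Finner's inequality (Finner, 1992) states that
$$
\mathbb E_Q\prod_Af_A^{t_A}\le\prod_A(\mathbb E_Qf_A)^{t_A}
$$
for nonnegative $f_A(z_A)$ and nonnegative exponents with $\sum_{A\ni u}t_A\le1$ for all $u$. Taking $f_A=e^{|w_A|/\varepsilon_A}$ and $t_A=2\varepsilon_A$ gives, for $\beta\le1/2$,
$$
\mathbb E_Q\exp\Big(2\sum_A|w_A|\Big)<\infty .\tag{10}
$$

### A.2 From proposal averages to target averages

For $I\subseteq\Lambda$, let
$$
P_I=Z_I^{-1}\exp\Big(-\sum_Aw_A-\sum_{v\in I}b_v\Big)Q,
$$
so that $P_\Lambda=P$. Bold symbols denote laws of two independent records $(z,z')$. Thus $\mathbf Q=Q\otimes Q$ and $\mathbf P_I=P_I\otimes P_I$. Write $A\sim U$ when $A\cap U\ne\emptyset$, and put $I_U=\{v\in I:\mathcal N_v\cap U=\emptyset\}$.

**Lemma 2 (Local domination).** *For small $\varepsilon$ and all $I,U\subseteq\Lambda$, the following hold.*

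*(a) $Z_{I\setminus v}\le e^{1/k}Z_I$ for $v\in I$. Consequently $Z_{I_U}\le e^{|U|}Z_I$.*

*(b) Every event $\mathcal G$ determined by $(z_U,z'_U)$ satisfies $\mathbf P_I(\mathcal G)\le e^{3|U|}\mathbf Q(\mathcal G)^{1/2}$.*

*(c) Suppose $X_A(z_A,z'_A)\ge0$ and $\mathbb E_{\mathbf Q}e^{X_A/\varepsilon_A}\le4^{|A|}$ for each $A$. Then*
$$
\mathbb E_{\mathbf P_I}\exp\Big(t\sum_{A\sim U}X_A\Big)\le e^{|U|}\qquad\text{for }0\le t\le1/(7\beta).
$$

*Proof.* First assume that (a) holds for $I$ and all its subsets. We deduce (b) and (c) for $I$.

Let $\mu$ have bounded density with respect to $\mathbf P_I$, and put $\mathcal D=D_{\rm KL}(\mu\|\mathbf P_I)$. By (10) and $be^{-b}\le1$, the entropies and energies below are finite. Let $h_u\ge0$ be the mean relative entropy, with respect to $\mathbf Q_u$, of the $\mu$-law of $(z_u,z'_u)$ given the pairs in earlier cells. Put $h(U)=\sum_{u\in U}h_u$. The chain rule and convexity give
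$$
D_{\rm KL}(\mu\|\mathbf Q)=h(\Lambda),\qquad D_{\rm KL}(\mu_U\|\mathbf Q_U)\le h(U).
$$
With $H(m)=\max_{|U|\le m}h(U)$, we have
$$
\sum_{A\sim U}\varepsilon_Ah(A)\le\beta H(|U|).\tag{11}
$$
Indeed, by (9) each $h_u$ has coefficient at most $\beta$, and the coefficients sum to at most $\beta|U|$.

Let $\mu'=\mu_{U^c}\otimes\mathbf Q_U$. Recall the entropy inequality $\mathbb E_\mu f\le D_{\rm KL}(\mu\|\mathbf Q)+\log\mathbb E_{\mathbf Q}e^f$. Applied to marginals on $A$, it bounds the means of $|w_A(z)|$ and $|w_A(z')|$ by $\varepsilon_A(\log2+h(A))$, under both $\mu$ and $\mu'$. The spikes indexed by $I_U$ have the same law under $\mu$ and $\mu'$, and the other spikes are nonnegative. Expanding the two relative entropies therefore gives
$$
0\le D_{\rm KL}(\mu'\|\mathbf P_{I_U})\le\mathcal D-h(U)+4\sum_{A\sim U}\varepsilon_A\big(\log2+h(A)\big)+2\log\frac{Z_{I_U}}{Z_I}.
$$
Hence $h(U)\le\mathcal D+(2+4\beta)|U|+4\beta H(|U|)$. For $\beta\le1/8$, maximizing over $U$ yields
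$$
H(m)\le2\mathcal D+5m .\tag{12}
$$

For (b), take $\mu=\mathbf P_I(\cdot\mid\mathcal G)$. Then $\mathcal D=-\log\mathbf P_I(\mathcal G)$ and $h(U)\ge-\log\mathbf Q(\mathcal G)$, so (12) gives the claim.

For (c), let $f=t\sum_{A\sim U}X_A$. The entropy inequality, (11), and (12) give
$$
\mathbb E_\mu f\le t\sum_{A\sim U}\varepsilon_A\big(|A|\log4+h(A)\big)\le t\beta(7|U|+2\mathcal D)\le|U|+\mathcal D .
$$
Choose $\mu\propto e^{f\wedge M}\mathbf P_I$. Then $\log\mathbb E_{\mathbf P_I}e^{f\wedge M}=\mathbb E_\mu(f\wedge M)-\mathcal D\le|U|$. Let $M\to\infty$.

It remains to prove (a), by induction on $|I|$. The case $I=\emptyset$ is trivial. For $v\in I$, the induction hypothesis makes (b) available for $I\setminus v$. Thus
$$
\frac{Z_I}{Z_{I\setminus v}}\ge1-P_{I\setminus v}(b_v>0)\ge1-e^{3k}\varepsilon^{1/2}\ge e^{-1/k}
$$
for small $\varepsilon$. The second assertion of (a) follows because $|I\setminus I_U|\le k|U|$. □

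## B Exchanges Between Two Records

Let $(z,z')\sim\mathbf P$. A *hybrid* is a record that takes either $z_u$ or $z'_u$ at each cell. For a function $f(z_A)$, let $f^*(z,z')$ be the maximum of $|f|$ over hybrids. It is unchanged when $z_u$ and $z'_u$ are exchanged at any cell. Under $\mathbf Q$ each hybrid has law $Q$, so
$$
\|f\|_{\exp}\le\varepsilon_A\quad\Longrightarrow\quad\mathbb E_{\mathbf Q}e^{f^*/\varepsilon_A}\le2^{|A|+1}\le4^{|A|}.\tag{13}
$$

### B.1 Strong cubes and blocks

Put $\delta_A=\lambda|A|\varepsilon_A$. Call $A\in\mathcal A$ *strong* if $w_A^*>\delta_A$, and call $\mathcal N_v$ strong if $b_v^*>0$. Let $\mathcal U$ be the union of all strong cubes.

**Lemma 3.** *Given $\rho\in(0,1)$, one can choose $\lambda$ so that, for small $\varepsilon$, $\mathbf P(U\subseteq\mathcal U)\le\rho^{|U|}$ for every $U$.*

*Proof.* Under $\mathbf Q$, a cube of size $m$ is strong with probability at most $(4e^{-\lambda})^m$. For members of $\mathcal A$ this follows from (13). For $\mathcal N_v$ it holds once $2^k\varepsilon\le(4e^{-\lambda})^k$. By independence and Lemma 2(b), disjoint cubes of total size $m$ are all strong with $\mathbf P$-probability at most $a^{2m}$, where $a^2=2e^{3-\lambda/2}$.

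Suppose $U\subseteq\mathcal U$. Among the strong cubes meeting $U$, select disjoint ones greedily in order of decreasing radius. Tripling their radii covers $U$, so their total size is at least $|U|/k$. Summing over all such disjoint families gives
$$
\mathbf P(U\subseteq\mathcal U)\le a^{|U|/k}\prod_{A\sim U}(1+a^{|A|})\le\Big[a^{1/k}\exp\Big(\sum_{m\ge1}2ma^m\Big)\Big]^{|U|},
$$
where the product includes both kinds of cubes. The bracket tends to zero as $\lambda\to\infty$. □

The *blocks* are the nearest-neighbor components of $\mathcal U$, together with the single cells outside $\mathcal U$. Every strong cube lies inside one block. For fixed disjoint connected sets $B_j$, Lemma 3 gives
$$
\mathbf P(\text{all }B_j\text{ are blocks})\le\prod_j\rho^{|B_j|-1}.\tag{14}
$$

### B.2 The law of the exchanges

If $A\in\mathcal A$ is not strong, then $u_A=e^{-w_A(z)-w_A(z')}$ lies in $[e^{-2\delta_A},e^{2\delta_A}]$. Given the records, *mark* each such $A$ independently with probability
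$$
1-e^{-3\delta_A}/u_A\le5\delta_A .
$$
Let $\mathcal M$ be the marked family, and put $f_A=u_A-e^{-3\delta_A}>0$. If $\lambda\beta\le1/25$, any two possible values of $f_A$ have ratio at most
$$
\frac{e^{5\delta_A}-1}{e^{\delta_A}-1}\le6 .\tag{15}
$$

For $\sigma\in\{0,1\}^{\rm blocks}$, let $T_\sigma$ exchange the two records on the blocks with $\sigma_B=1$. This preserves the strong cubes and the block partition. It also preserves $u_A$ for strong $A$. Each sum $b_v(z)+b_v(z')$ is preserved too, since either $\mathcal N_v$ lies in one block or $b_v$ vanishes on all hybrids.

The joint density of $(z,z',\mathcal M)$ is therefore an exchange-invariant factor times $\prod_{A\in\mathcal M}f_A$. Define
$$
\nu(\sigma)\propto\prod_{A\in\mathcal M}f_A\big(T_\sigma(z,z')\big).
$$
On the event of a given partition, the maps $T_\sigma$ form a finite group preserving $\mathbf Q$. Drawing $\sigma\sim\nu$ resamples the orbit in proportion to the density. Hence
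$$
\big(T_\sigma(z,z'),\mathcal M\big)\ \text{ has the same law as }\ \big((z,z'),\mathcal M\big).\tag{16}
$$
The law $\nu$ is also invariant under flipping all bits, because $f_A$ is symmetric in the records.

Join two blocks when a marked cube meets both. The resulting components are called *clusters*. The law $\nu$ is a product of laws $\nu_{\mathcal C}$ over clusters $\mathcal C$.

### B.3 A variance inequality for clusters

Let $\theta=(4d)^{-2}$. For a connected set $B$, define
$$
Y_B=\sum_{A\sim B}\big(3w_A^*+(\Pi_{B^c}w_A)^*\big),\qquad c_B=\theta^{|B|}e^{-|B|-Y_B}\le1 .
$$
Both are exchange invariant. By (13), convexity, and Lemma 2(c),
$$
\mathbb Ee^{tY_B}\le e^{|B|}\qquad\text{for }0\le t\le1/(28\beta).\tag{17}
$$

A *chain* is a sequence $B_0,A_1,B_1,\dots,A_m,B_m$ with $m\ge0$. Its blocks $B_j$ are distinct, its cubes $A_j$ are distinct and marked, and $A_j$ meets both $B_{j-1}$ and $B_j$. Its *load* is the number of marked cubes meeting $\bigcup_jB_j$. Set
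$$
\Theta_v=\max_{\text{chains with }v\in B_0}6^{\rm load}/c_{B_m}.
$$
Write $\nabla_Bf$ for the change in $f(\sigma)$ when $\sigma_B$ is flipped.

**Lemma 4.** *For every cell $v$ in a cluster $\mathcal C$,*
$$
\operatorname{Var}_{\nu_{\mathcal C}}f\le\Theta_v\sum_{B\in\mathcal C}c_B\,\mathbb E_{\nu_{\mathcal C}}(\nabla_Bf)^2 .
$$

*Proof.* Consider any connected system of blocks and factors satisfying (15), with a root block $B_0$. We show by induction on the number of blocks that
$$
\operatorname{Var}f\le\sum_B6^{l(B)}\mathbb E(\nabla_Bf)^2,
$$
where $l(B)$ is the load of some chain from $B_0$ to $B$. This implies the lemma.

Delete the $l_0$ factors meeting $B_0$. The new law is the product of a fair bit at $B_0$ and the laws of the remaining components. Each component contains a block met by a deleted cube; root it there. Induction and tensorization of variance give the inequality for the new law, with coefficient one at $B_0$.

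Restoring the deleted factors multiplies the density by a function whose maximum-to-minimum ratio is at most $6^{l_0}$. All coefficients grow by at most this ratio. This is the perturbation argument of Holley & Stroock (1987), and follows from $\operatorname{Var}f=\min_a\mathbb E(f-a)^2$. Finally, prepending $B_0$ and the connecting deleted cube to a chain increases its load by exactly $l_0$. □

**Lemma 5.** *The constants can be chosen so that $\max_v\mathbb E\Theta_v^r\le C$.*

*Proof.* Bound $\Theta_v^r$ by a sum over deterministic candidate chains, whose sets $B_j$ are disjoint and connected. Fix one and put $U=\bigcup_jB_j$. The marks are conditionally independent, so
$$
\mathbb E\big[6^{r\cdot{\rm load}}\mathbf 1\{\text{all }A_j\text{ marked}\}\mid z,z'\big]\le e^{|U|}\prod_j(5\cdot6^r\delta_{A_j})
$$
provided $5\cdot6^r\lambda\beta\le1$. By Cauchy–Schwarz, (14), and (17) with $t=2r$,
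$$
\mathbb E\big[e^{rY_{B_m}}\mathbf 1\{\text{all }B_j\text{ are blocks}\}\big]\le e^{|B_m|/2}\prod_j\rho^{(|B_j|-1)/2}.
$$
The candidate thus contributes at most $\prod_ja(B_j)\prod_j(5\cdot6^r\delta_{A_j})$, where
$$
a(B)=a_0^{|B|}\rho^{(|B|-1)/2},\qquad a_0=e^2(e/\theta)^r .
$$

A connected set of size $s$ containing $u$ is the trace of a walk from $u$ with $2(s-1)$ steps. There are therefore at most $(2d)^{2(s-1)}$ such sets. Choose $\rho$ with $4d^2a_0\rho^{1/2}\le1/2$. Then
$$
\sum_{B\ni u}|B|\,a(B)\le4a_0 .\tag{18}
$$
To extend a chain, choose a cell in its last block, a cube containing that cell, a cell of that cube, and a connected set containing the latter cell. By (9) and (18), each extension multiplies the bound by at most $20\cdot6^r\lambda\beta a_0$. This is at most $1/2$ for small $\varepsilon$, and the full sum is then at most $8a_0$. □

### B.4 Comparison with accepted block updates

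Let $\mathcal L=N(\mathrm{Id}-K)$, and let $q(B)/N$ be the probability that an update selects $B$. The walk encoding above gives $q(B)\ge\frac12(4d)^{-2(|B|-1)}\ge\theta^{|B|}$ for connected $B$. The Dirichlet form is
$$
\mathcal E(g)=\langle g,\mathcal Lg\rangle_P=\frac12\sum_Bq(B)\int P(dz)\,Q_B(dy_B)\,\alpha(z,y)\big(g(y)-g(z)\big)^2,
$$
where $y_{B^c}=z_{B^c}$. Let $\hat g(\sigma)$ be the value of $g$ on the first record of $T_\sigma(z,z')$.

**Lemma 6.** *For $g\in L^2(P)$,*
$$
\mathbb E\sum_{\text{blocks }B}c_B\,\mathbb E_\nu(\nabla_B\hat g)^2\le2\mathcal E(g).
$$

*Proof.* By (16), it suffices to evaluate the differences at $\sigma=0$. Fix $B$. Put $y=(z'_B,z_{B^c})$, $I=\{v:\mathcal N_v\cap B=\emptyset\}$, and $b^B=\sum_{v\notin I}b_v$. Lemma 2(a) gives
$$
P(dz')\le e^{|B|-b^B(z')}P_I(dz').
$$
Let $H_B=\sum_{A\sim B}w_A$. Under $P_I$, the conditional density of $z'_B$ with respect to $Q_B$ satisfies, by Jensen's inequality,
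$$
\frac{e^{-H_B}}{\Pi_{B^c}e^{-H_B}}\le e^{-H_B+\Pi_{B^c}H_B}\le\exp\sum_{A\sim B}\big(w_A^*+(\Pi_{B^c}w_A)^*\big).
$$
If $B$ is a block, each spike meeting $B$ either lies inside $B$ or vanishes on all hybrids. Thus $b^B(y)=b^B(z')$, and
$$
\alpha(z,y)\ge\exp\Big(-2\sum_{A\sim B}w_A^*-b^B(z')\Big).
$$
The spike term is the same in the first and third displays, so its height cancels. On the event that $B$ is a block, we obtain
$$
c_B\,P(dz')\le q(B)\,\alpha(z,y)\,Q_B(dz'_B)\,P_I(dz'_{B^c}).
$$
Multiply by $(g(y)-g(z))^2P(dz)$, drop the event on the right, integrate, and sum over $B$. □

## C Proofs of the Transition Bounds

Let $\tilde g(\sigma)$ be the difference between the values of $g$ on the first and second records of $T_\sigma(z,z')$. Flip symmetry gives $\mathbb E_\nu\tilde g=0$. By (16),
$$
\operatorname{Cov}_P(O,g)=\mathbb E\operatorname{Cov}_\nu(\tilde O,\hat g),\qquad2\operatorname{Var}_Pg=\mathbb E\operatorname{Var}_\nu\tilde g .\tag{19}
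$$

### C.1 Proof of Theorem 2

Take $r=4$ and fix $\varepsilon=\varepsilon_0$ small enough for the lemmas. By rescaling $G$ and $O$, we may assume $[G]=\varepsilon$. Decompose $G$ by Lemma 1 and put $X_B=\sum_{A\sim B}g_A^*$. Then $|\nabla_B\tilde O|\le4X_B$. Lemma 2(c) gives $\mathbb Ee^{X_B}\le e^{|B|}$, and in particular $O\in L^2(P)$.

Let $B(v)$ be the block containing $v$. By (14) and (18),
$$
\mathbb EX_{B(v)}^4\le\sum_{B\ni v}\rho^{(|B|-1)/2}\big(8!\,e^{|B|}\big)^{1/2}\le C .
$$
Tensorization, (19), and Lemmas 4 and 5 now give
$$
2\operatorname{Var}_PO\le16\sum_v\mathbb E\big[\Theta_vX_{B(v)}^2\big]\le CN .\tag{20}
$$

Martingale decomposition of the product law $\nu$ gives
$$
|\operatorname{Cov}_\nu(\tilde O,\hat g)|\le\sum_{\mathcal C}\big(\mathbb E_\nu\operatorname{Var}_{\nu_{\mathcal C}}\tilde O\big)^{1/2}\big(\mathbb E_\nu\operatorname{Var}_{\nu_{\mathcal C}}\hat g\big)^{1/2}.
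$$
Apply Lemma 4 to both variances, using the smallest $\Theta_v$ in each cluster. Then apply Cauchy–Schwarz, placing both factors of $\Theta_v^{1/2}$ with $\tilde O$. Lemma 6 yields
$$
\operatorname{Cov}_P(O,g)^2\le32\,\mathcal E(g)\sum_v\mathbb E\big[\Theta_v^2X_{B(v)}^2\big]\le CN\,\mathcal E(g).\tag{21}
$$

Let $\mathfrak m$ be the spectral measure of $\bar O=O-\mathbb E_PO$ for $\mathcal L$. Insert $g=(\mathcal L+s)^{-1}\bar O$ in (21) and let $s\downarrow0$. This gives $\int x^{-1}\mathfrak m(dx)\le CN$. Since $S=e^{-\mathcal L}$,
$$
2\tau_{\rm int}(O)\operatorname{Var}_PO=\int\coth(x/2)\,\mathfrak m(dx)\le\int(1+2/x)\,\mathfrak m(dx)\le CN .
$$

For any positive reversible kernel $M$, the spectral theorem also gives
$$
\big(\tau_{\rm int}(O)+\tfrac12\big)\operatorname{Var}O=\sup_g\big\{2\operatorname{Cov}(O,g)-\langle g,(\mathrm{Id}-M)g\rangle\big\}.
$$
For $M=K_{\rm LRT}=\iota^*S\iota$, this is the supremum for $S$ restricted to endpoint functions. The bound therefore holds for $K_{\rm LRT}$ as well. □

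### C.2 Proof of Theorem 3

Take $r=1/\eta$. Lemma 5 shows that $\max_v\Theta_v>s$ has probability at most $CNs^{-r}$. On this event use $\operatorname{Var}_\nu\tilde g\le1$. On its complement use $\operatorname{Var}_\nu\tilde g\le4\operatorname{Var}_\nu\hat g$, tensorization, and Lemma 4. Equation (19) and Lemma 6 give a weak Poincaré inequality in the sense of Röckner & Wang (2001):
$$
\operatorname{Var}_Pg\le4s\,\mathcal E(g)+CNs^{-r}\qquad(s>0).
$$
Put $u(t)=\operatorname{Var}_P(S^tg)$ and apply this to $S^tg$ with $s=(2CN/u)^{1/r}$. Since $u'=-2\mathcal E(S^tg)$,
$$
u'\le-\tfrac14(2CN)^{-1/r}u^{1+1/r}.
$$
Integration gives $u(t)\le2CN(4r/t)^r$, which is (6).

For (7), assume $0<w<1$ and let $g=\mathbf 1_R\circ X$. By (6), there is an integer $1\le t\le C[N/(w(1-w))]^\eta$ with $\operatorname{Var}_P(S^tg)\le w(1-w)/2$. Since $1-x^{2t}\le2t(1-x)$ on $[0,1]$,
$$
\tfrac12w(1-w)\le\langle g,(\mathrm{Id}-S^{2t})g\rangle\le2t\langle g,(\mathrm{Id}-S)g\rangle=2tF(R).\qquad\square
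$$

### C.3 Proof of Theorem 4

Take $r$ large in terms of $\eta$, and let $\varepsilon_0=\varepsilon/2$. Then $sW$ is $\varepsilon$-local for $0<s\le2$. Put $P^s\propto e^{-sW}Q$ and $\psi(s)=\log\mathbb E_Qe^{-sW}$. The work is finite almost surely because $D<\infty$.

We first show that every $\varepsilon$-local work satisfies $\operatorname{Var}_PW\le C_1N$. Exchanging a block $B$ changes the spike sum of either record by at most
$$
X'_B=\sum_{\mathcal N_v\subseteq B}\big(b_v(z)+b_v(z')\big).
$$
This quantity is invariant under block exchanges, and Lemma 2(a) gives $\mathbb Ee^{X'_B}\le e^{2|B|}$. The proof of (20) therefore applies with $X_B+X'_B$ in place of $X_B$. Applied to $sW$, it gives $\psi''(s)\le C_1N/s^2$ on $(0,2)$.

Set $s_0=\delta^2/(2+2D)$. The function $D_{\rm KL}(Q\|P^s)=s\mathbb E_QW+\psi(s)$ is convex and vanishes at zero, so it is at most $sD$ on $[0,1]$. Pinsker's inequality gives $d_{\rm TV}(Q,P^{s_0})\le\delta/2$.

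For a parameter $M\ge2$, use the schedule
$$
m=\big\lceil2M\sqrt N\log(1/s_0)\big\rceil,\qquad s_j=s_0^{1-j/m},
$$
with $t$ sweeps at each of $s_1,\dots,s_m$. Consecutive levels $s$ and $s+h$ satisfy $h\le s/(M\sqrt N)$. Let $L=dP^s/dP^{s+h}$ and $a=M/2$. Taylor's theorem on $[s/2,s+h]$ gives
$$
\log\mathbb E_{P^s}L^a=\psi(s-ah)-\psi(s)+a\big(\psi(s+h)-\psi(s)\big)\le\frac{4C_1N}{s^2}a^2h^2\le C_1 .
$$
Hence $P^s(L>e^2)\le e^{C_1-M}$.

Apply (6) at level $s+h$ to $e^{-2}L\mathbf 1\{L\le e^2\}$. By reversibility, $t$ sweeps started from $P^s$ end within total variation distance
$$
e^{C_1-M}+C(Nt^{-r})^{1/2}
$$
of $P^{s+h}$. These errors add over the $m$ levels. Their sum is at most $\delta/2$ if
$$
M=C\log\frac{N(2+\log(1/s_0))}{\delta},\qquad t=\big\lceil C(Nm^2/\delta^2)^{1/r}\big\rceil .
$$
For $r$ large enough, $mt\le C\sqrt N(N/\delta)^\eta\log^2(2+D)$. □

## D Proofs for the Examples

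### D.1 Proof of Proposition 1

Color the cells by their coordinate parities and visit the $2^d$ colors in order. Draw $x_v$ from the conditional density $q_v$ of $\pi$ given its already drawn neighbors, with all cells at distance at least two fixed to a reference configuration. Realize each draw with an independent uniform variable $z_v$. Then $x_v$ depends only on noise within distance $2^d$.

Let $p_v$ be the true conditional density given all earlier cells. It is a mixture of the conditional densities obtained by varying the distant cells. Hence (8) gives $|\log(q_v/p_v)|\le\varepsilon$. The work is
$$
W=E(x)+\sum_v\log q_v=\sum_v\log(q_v/p_v)-\log Z .
$$
Changing $z_u$ changes $x$ only within distance $2^d$ of $u$. Each term of the last sum with $|v-u|_\infty\le2^d+1$ changes by at most $2\varepsilon$. For the other terms, $q_v$ is unchanged, and (8) bounds the change in $\log p_v$ by $\varepsilon e^{2^d-|v-u|_\infty}$. Thus $|\partial_uW|\le C(d)\varepsilon$.

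The first expression for $W$ shows that $\partial_uW$ depends only on noise within distance $C(d)$. Therefore $[W]\le C(d)\varepsilon$. □

### D.2 Proof of Proposition 2

Let $z_v\in\{-1,1\}$ with $Q(z_v=-1)=p=e^{-J}$. Let $P$ be the zero-field nearest-neighbor Ising law at a large coupling $J$, and set $W=\log(Q/P)$.

Flipping one spin changes $W$ by at most $CJ$. Consequently $|\partial_vW|\le CJ$ always, and $|\partial_vW|\le CJp$ when $z_v=1$. This gives $\|\partial_vW\|_{L^r(Q)}\le CJp^{1/r}$. Tensorization gives $\operatorname{Var}_QW\le CJ^2pN$.

A configuration is determined by one spin and its set of disagreeing edges. The Ising normalizer relative to a ground state is therefore at most $2(1+e^{-2J})^{dN}$, and
$$
D_{\rm KL}(Q\|P)\le\log2+N\big(CJp+de^{-2J}\big).
$$
All three bounds in the proposition hold for large $J$ and $N$.

By the Peierls argument, the magnetization $O=\sum_vz_v$ has $\operatorname{Var}_PO\ge cN^2$. A block update changes it by at most $2|B|$, so $\mathcal E(O)\le CN$. Using $\coth(x/2)\ge2/x$ and Jensen's inequality for the spectral measure,
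$$
\tau_{\rm int}(O)\ge\frac{\operatorname{Var}_PO}{\mathcal E(O)}\ge c'N .\qquad\square
$$
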